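# Total dual integrality of matching polyhedra by saturating the weights

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Cunningham and Marsh proved that, for integer edge weights, the linear program given by Edmonds' matching inequalities and its dual have integer optimal solutions, with the sets used by the dual solution forming a nested collection. We give a short, self-contained proof. We put integer weights on all vertices and all pairs of vertices, and raise them as far as the optimum allows. One exchange argument then shows that the nested dual solution can be read off from these weights. The proof uses no induction on the weights, no uncrossing and no earlier min-max theorem.

KEY WORDS & PHRASES: *matching, total dual integrality, saturation.*

## 1. INTRODUCTION

[Graphs are finite and, unless called multigraphs, simple. Edges are two-element sets of vertices, and we write $uv$ for $\{u,v\}$. A *matching* is a set of mutually disjoint edges; it *misses* the vertices lying in none of them.]

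Let $G=(V,E)$ be a graph. The size of its largest matching is determined by the theorem of TUTTE [14] and BERGE [1].

(1.1) *The largest size of a matching in $G$ is the minimum of $\frac12(|V|+|S|-o(G-S))$ over all $S\subseteq V$.*

[We write $o(G-S)$ for the number of components of $G-S$ of odd order.] The weighted problem is governed by a theorem of EDMONDS [5].

(1.2) *The convex hull of the incidence vectors of the matchings in $G$ consists of the vectors $x\ge 0$ satisfying*

$$\sum_{e\ni v}x_e\le 1\quad(v\in V),\qquad \sum_{e\subseteq U}x_e\le\lfloor\tfrac12|U|\rfloor\quad(U\subseteq V).$$

Both follow from the next result, due to CUNNINGHAM & MARSH [3]. It is the main theorem of SCHRIJVER & SEYMOUR [12], and is stated in full as theorem 2 below.

(1.3) *If an integer weight function is maximized subject to the inequalities of* (1.2), *then this linear program and its dual have integer optimal solutions. The dual solution can be chosen so that the sets $U$ with a nonzero variable form a nested collection.*

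[A collection of sets is *nested*, or laminar, if of any two intersecting members one contains the other.]

The proof in [3] is algorithmic. The one in [12] reduces the problem to half-integer dual solutions, uncrosses them, and analyses a minimal counterexample. The shortest proofs we know of are those of SCHRIJVER [9,10]; see [11, Chapter 25]. Both use induction on the weights, and begin by disposing of vertices covered by every optimal matching. One then invokes (1.2), uncrosses a fractional dual solution, and shows it to be integral. The other avoids (1.2): it lowers all weights by one, and applies an exchange argument to a matching chosen extremally for its size and for the distance between two missed vertices. Nestedness then requires a separate uncrossing argument.

The proof below consists of one maximal choice, one exchange and one greedy matching. The sets in the dual solution appear as classes of successively finer equivalence relations, so they are nested from the outset.

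The method has clear precedents. Saturating a graph with edges goes back to Tutte [14]. LOVÁSZ [7] proved Tutte's theorem by showing that, in a saturated graph with its universal vertices deleted, adjacency is transitive (see SEBŐ [13] for the history). Our argument is a weighted version of his.

The closest weighted result is that of PETRACHE & ZÜST [8, Theorem 1.1]. They lower a pseudometric as far as possible while preserving the minimum weight of a perfect matching. They show that every pair then lies in a minimum matching and that the pseudometric is tree-like. Our lemma is a three-point counterpart of their four-point condition. Their theorem concerns real pseudometrics and asserts no integrality, and their saturation has to maintain the triangle inequality. What we add is to saturate over the integers, weighting single vertices as well as pairs, with no metric condition. This makes the saturation step immediate and yields all of (1.3).

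Two other ingredients are also known. CYGAN, GABOW & SANKOWSKI [4], starting from Edmonds' theory, obtain the sets of an optimal dual solution as components of threshold graphs. That an ultrametric is matched optimally by pairing inside clusters first appears, for instance, in [2, Section 9.1]. None of these results is assumed below.

## 2. A LEMMA ON SATURATED WEIGHTS

Let $K$ be the edge set of the complete graph on $V$; its members are called *pairs*. For a vector $z$, we write $z(X)$ for the sum of the coordinates indexed by $X$, and $|z|$ for the sum of all coordinates. The set of nonnegative integers is denoted by $\mathbb Z_+$.

For $d\in\mathbb Z^K$, let $\mu(d)$ be the maximum of $d(M)$ over all matchings $M\subseteq K$, and call $M$ *optimal* if it attains this maximum. We say that $d$ is *saturated* if

> every pair belongs to some optimal matching, and every vertex is missed by some optimal matching.

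LEMMA. *If $d$ is saturated, then $d\ge0$, and for all distinct $u,v,r\in V$*

$$d_{uv}\ge\min\{d_{ur},d_{vr}\}.\tag{1}$$

PROOF. An optimal matching contains no pair of negative weight, so $d\ge0$.

Take optimal matchings $M$ and $N$ such that $M$ contains $uv$ and $N$ misses $r$. Let $H$ be the multigraph on $V$ formed by $M\setminus\{uv\}$ and $N$, common edges being taken twice. Its components are paths and even circuits, and $u,v,r$ have degree at most one. The component of $r$ is therefore a path, possibly a single vertex. A path has at most two ends, so this one does not contain both $u$ and $v$. By symmetry, suppose it does not contain $v$.

Adding the edge $vr$ to $H$ now joins two different paths end to end. The new multigraph still consists of paths and even circuits, so its edges split into two matchings. Their total weight is

$$2\mu(d)-d_{uv}+d_{vr},$$

and this is at most $2\mu(d)$. Hence $d_{uv}\ge d_{vr}$. □

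## 3. MAXIMUM WEIGHTED MATCHINGS

We use the notation of [12]. Let $\mathcal P(V)$ be the collection of all subsets of $V$, and put $f_U=\lfloor\frac12|U|\rfloor$ for $U\in\mathcal P(V)$. Write the inequalities of (1.2) as $Ax\le\underline 1$ and $Bx\le f$. Thus, for $y\in\mathbb R^V$, $t\in\mathbb R^{\mathcal P(V)}$ and $uv\in E$,

$$(yA+tB)_{uv}=y_u+y_v+\sum_{U\supseteq\{u,v\}}t_U .$$

The vector $t$ is *nested* if the sets $U$ with $t_U\ne0$ form a nested collection.

We deal with saturated weights first.

THEOREM 1. *If $d\in\mathbb Z^K$ is saturated, there is a nested $t\in\mathbb Z_+^{\mathcal P(V)}$ such that $tf\le\mu(d)$ and*

$$\sum_{U\supseteq e}t_U=d_e\qquad\text{for all }e\in K.\tag{2}$$

PROOF. For each integer $k\ge1$, the relation "$u=v$ or $d_{uv}\ge k$" is an equivalence relation on $V$, by (1). Let $\Pi_k$ be its partition into classes. For $|U|\ge2$, let $t_U$ be the number of $k$ with $U\in\Pi_k$, which is finite since $d$ is bounded. For $|U|\le1$, put $t_U=0$.

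Since $\Pi_{k+1}$ refines $\Pi_k$, the vector $t$ is nested. A pair $e$ lies inside a class of $\Pi_k$ exactly when $k\le d_e$. As $d_e\ge 0$, this gives (2).

Build a matching $M\subseteq K$ greedily: as long as two vertices are uncovered, add a pair of uncovered vertices of largest $d$-weight. Let $U\in\Pi_k$. While $U$ has two uncovered vertices, the next pair chosen has weight at least $k$, so it is either contained in $U$ or disjoint from $U$. The vertices of $U$ are thus matched to each other until at most one is left, and $U$ contains exactly $f_U$ pairs of $M$. Summing (2) over $e\in M$ gives $tf=d(M)\le\mu(d)$. □

Arbitrary weights are now handled by raising them.

THEOREM 2. *Let $G=(V,E)$ be a graph and let $w\in\mathbb Z^E$. Then*

$$\max\{wx\mid x\ge0,\ Ax\le\underline1,\ Bx\le f\}=\min\{|y|+tf\mid y\ge0,\ t\ge0,\ yA+tB\ge w\},\tag{3}$$

*and there are integer vectors $x,y,t$ attaining these optima, with $t$ nested.*

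PROOF. Let $\nu$ be the maximum $w$-weight of a matching in $G$. The incidence vector of such a matching is a feasible $x$ with $wx=\nu$. Moreover, all feasible $x,y,t$ satisfy $wx\le(yA+tB)x\le|y|+tf$. So it suffices to find feasible integer vectors $y,t$, with $t$ nested and $|y|+tf\le\nu$.

Call the one- and two-element subsets of $V$ *tiles*, and call a partition of $V$ into tiles a *tiling*. Assign a nonnegative integer $c_T$ to each tile $T$ so that

$$c_e\ge w_e\ \text{ for each }e\in E,\qquad c(P)\le\nu\ \text{ for each tiling }P,\tag{4}$$

and so that $|c|$ is as large as possible. Such a choice exists. Indeed, (4) holds if we take $\max\{w_e,0\}$ on the edges $e$ of $G$ and zero on all other tiles, and (4) bounds each $c_T$ by $\nu$, since each tile is in some tiling. No $c_T$ can be increased by one, and therefore

$$\text{each tile belongs to a tiling }P\text{ with }c(P)=\nu.\tag{5}$$

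Define

$$y_v=c_{\{v\}}\quad(v\in V),\qquad d_{uv}=c_{uv}-y_u-y_v\quad(uv\in K).$$

Tilings $P$ correspond one-to-one to matchings $M\subseteq K$, the singletons of $P$ being the vertices missed by $M$. Under this correspondence

$$c(P)=|y|+d(M).$$

Hence (4) and (5) say that $\mu(d)=\nu-|y|$ and that $d$ is saturated. Take $t$ as in theorem 1. Then $y$ and $t$ are nonnegative integer vectors, $t$ is nested, and for each $uv\in E$

$$(yA+tB)_{uv}=y_u+y_v+d_{uv}=c_{uv}\ge w_{uv}.$$

Finally, $|y|+tf\le|y|+\mu(d)=\nu$. □

## 4. ODD SETS AND THE CLASSICAL THEOREMS

The Cunningham-Marsh theorem is often stated with variables only for odd sets of size at least three. The vector $t$ constructed above already has this form. Suppose $t_W>0$, so that $|W|\ge2$, and take an optimal matching $N\subseteq K$ missing some vertex of $W$. Let $n_U$ be the number of pairs of $N$ contained in $U$. By (2),

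$$\mu(d)=d(N)=\sum_U t_Un_U\le tf\le\mu(d).$$

So $n_W=\lfloor\frac12|W|\rfloor$. Since $N$ misses a vertex of $W$, it follows that $|W|$ is odd.

To deduce (1.2), note that every matching satisfies its inequalities. Suppose some solution $x$ lay outside the convex hull of the matchings. A separating hyperplane, which can be taken rational, would give an integer vector $w$ with $wx>w(M)$ for every matching $M$ in $G$. But the maximum in (3) is attained by a matching.

To deduce (1.1), observe first that for each $S\subseteq V$ a matching in $G$ has at most

$$|S|+\sum_C\lfloor\tfrac12|C|\rfloor=\tfrac12\bigl(|V|+|S|-o(G-S)\bigr)\tag{6}$$

edges, where $C$ runs over the vertex sets of the components of $G-S$. Now apply theorem 2 with $w\equiv1$, and let $S=\{v\mid y_v>0\}$. Every edge of $G-S$ lies in an inclusion-maximal set $U$ with $t_U>0$. These maximal sets are disjoint, so each $C$ with $|C|\ge2$ lies within one of them. Thus (6) is at most $|y|+tf$, which is the largest size of a matching.
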